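# Tight Regret of Perturbed Leaders for Learning Lipschitz Value Equivalent Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A value equivalent model only has to reproduce the Bellman updates of the policies on which it is used [7, 8]. In model-based policy gradient these policies are not known in advance, so Zhang, Wang and Zhao [14] treat model learning as an online problem. Their Proposition 5 bounds the regret of *Follow the Perturbed Leader* (FTPL) and its optimistic variant by $O(\sqrt T)$. This rate is optimal for general non-convex losses [12]. However, value equivalence losses are nonnegative and vanish at the true model, so one may hope for much less regret.

In this work, we determine how much less. We consider losses that are Lipschitz in $d\ge2$ bounded model parameters, an exact optimization oracle, and perturbations drawn independently of the current loss. Suppose each loss is revealed after its policy update and the best model has total loss at most $\Delta\le\sqrt T$. We show that the worst-case regret of optimally tuned FTPL is, up to constants depending on $d$,

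$$T^{\alpha_d}+T^{\alpha_{d+1}}\Delta^{1/(2^{d+1}-1)},\qquad \alpha_d=\frac{2^{d-1}-1}{2^d-1}.$$

When the class contains the true model, the exponents for $d=2,3,4$ are $1/3$, $3/7$ and $7/15$. One unit of total misspecification costs as much as one more parameter. No other distribution or adaptive schedule of nonzero linear perturbations does better, even with the last loss or the past average as a predictor. We also determine the regret at every noise scale between $\Delta$ and $\sqrt T$.

The obstruction is the linearity of the perturbation. Under the same assumptions, perturbing the binary digits of the parameters gives regret $O(d\sqrt\Delta+d^2)$ with one optimization over a grid per update. For $\Delta=0$ and $T\ge d$ this is minimax optimal. The independence condition is necessary: if a model is frozen for several updates and the policy reacts to it, every learner can suffer regret of order $T^{1-1/d}$.

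Non-convex FTPL was analyzed in [1, 12], and faster rates under curvature appear in [5]. Small-loss bounds are known for linear and convex losses [9, 11], and for oracle-efficient learners on finite classes under structural conditions [13, 3]. To our knowledge, $O(\sqrt T)$ was the best bound for linear FTPL in our setting, even for $\Delta=0$. Our lower bound for $\Delta=0$ is a variant of the separated point sets with many convex layers in [6, 2], and the repeated squaring behind $\alpha_d$ is due to [2]. The new ingredients handle models that become the leader again after being penalized. They are a slicing inequality for increasing convex functions and a periodic construction that defeats all noise scales at once.

All our results concern the model learner's objective. We make no claim about the convergence rate of the policy.

## 2 Model Learning Regret

### 2.1 Online Protocol

The models are $\hat f_x$ for $x\in[0,1]^d$. There are $T=Nk$ policy updates, divided into $N$ blocks of length $k$. At update $t$, the learner selects $x_t$, and $\hat f_{x_t}$ supplies the gradient at the current policy $\pi_t$. Let $\mathcal T_\pi$ and $\hat{\mathcal T}_{\pi,x}$ be the Bellman operators of the environment $f^*$ and of $\hat f_x$. As in [14], the loss and the regret are

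$$\mathcal L_t(x)=\big\|\mathcal T^H_{\pi_t}V^{\pi_t}-\hat{\mathcal T}^H_{\pi_t,x}V^{\pi_t}\big\|_\infty,\qquad \mathfrak R=\sum_{t=1}^T\mathcal L_t(x_t)-\min_x\sum_{t=1}^T\mathcal L_t(x).$$

The loss functions of a block are revealed when it ends. Denote their average in block $j$ by $\ell_j$, and let $S_j=\sum_{i<j}\ell_i$.

Throughout, $d\ge2$, $N\ge8$, and all minimizations are exact. The positive constants $c_d,C_d$ depend only on $d$ and may change between lines.

**Assumption 1.** *Each $\mathcal L_t$ is nonnegative and $1$-Lipschitz for $\|\cdot\|_1$, and $\min_x\sum_t\mathcal L_t(x)\le k\Delta$ always holds.*

We call $\Delta$ the *misspecification*. The setting of [14] is the *realizable* case $\Delta=0$. Other diameters and Lipschitz constants follow by scaling.

**Assumption 2.** *The perturbation used at update $t$ is independent of $(\mathcal L_1,\dots,\mathcal L_t)$.*

This holds on any policy path if the perturbation is redrawn at each update, which needs no new interaction with the environment. It also holds with one draw per block if the losses of that block do not depend on the draw.

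Our learners draw $x_t$ in block $j$ from a distribution $p_j$ determined by $S_j$. Assumption 2 gives

$$\mathbb E\sum_t\mathcal L_t(x_t)=k\,\mathbb E\sum_j\int\ell_j\,dp_j.\tag{1}$$

For upper bounds it therefore suffices to fix $\ell_1,\dots,\ell_N$ and use a single perturbation in all blocks.

### 2.2 Value Equivalence Losses

A policy improvement path can generate any loss sequence.

**Lemma 1.** *Let $g_1,\dots,g_T:[0,1]^d\to[0,D]$, and fix a discount $\gamma\in(0,1)$ and a step size $\eta>0$. There are a three-state MDP, a model class, and a smooth one-parameter policy class with $V^{\pi_\theta}$ affine in $\theta$, such that the following holds. For every choice of $x_1,\dots,x_T$, ascent along exact model gradients follows the true gradient path, the return strictly increases, and $\mathcal L_t=g_t$ for every $H\ge1$. If all $g_t$ vanish at $x^*$, then $\hat f_{x^*}=f^*$.*

*Proof.* See Section 6.1. □

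## 3 Linear Perturbations

A *linearly perturbed leader* with predictor $M_t$ selects, in block $j$,

$$x_t\in\operatorname*{argmin}_{x\in[0,1]^d}\ S_j(x)+\tfrac1kM_t(x)-\langle\sigma_t,x\rangle,\qquad\sigma_t\ne0.\tag{2}$$

The vector $\sigma_t$ may be chosen by any randomized or adaptive rule. *FTPL with scale $\mu$* takes $M_t=0$ and $\sigma_t=\mu\xi_t$, where $\xi_t$ has independent $\mathrm{Exp}(1)$ coordinates. This corresponds to $\lambda=1/(k\mu)$ in [14]. Define

$$\kappa=\frac1{2^{d+1}-1},\qquad R_d(N,\mu)=N^{\alpha_d}+N^{\alpha_{d+1}}\mu^{\kappa}=N^{\alpha_d}+\sqrt N\Big(\frac{\mu}{\sqrt N}\Big)^{\kappa}.$$

**Theorem 1.** *Under Assumptions 1 and 2, FTPL with any scale $\mu>0$ such that $\Delta\le\mu\le\sqrt N$ satisfies*

$$\mathbb E[\mathfrak R]\le C_d\,k\,R_d(N,\mu).$$

*Proof.* See Section 6.2. □

**Theorem 2.** *Each of the following holds on some MDP from Lemma 1 whose losses satisfy Assumption 1.*

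*(a) With $\Delta=0$, every learner (2) whose predictors are linear combinations of revealed losses has $\mathfrak R\ge c_dkN^{\alpha_d}$.*

*(b) With any given $0<\Delta\le\sqrt N$, every learner (2) whose predictor is zero, the last revealed loss, or the average revealed loss has $\mathfrak R\ge c_dkR_d(N,\Delta)$.*

*(c) With $\Delta=0$, FTPL with any given scale $0<\mu\le\sqrt N$ has $\mathbb E[\mathfrak R]\ge c_dkR_d(N,\mu)$.*

*Proof.* See Section 6.3. □

Parts (a) and (b) hold for every outcome of the perturbations. They show that FTPL with $\mu=\max\{\Delta,1/N\}$ is optimal among the learners they cover, with regret $\Theta_d(kR_d(N,\Delta))$. Part (a) covers all three predictors proposed in [14].

Part (c) shows that Theorem 1 is tight at every scale in its range. For fixed $k$, the tuning in [14] has $\mu\asymp\sqrt N$ and gains nothing from realizability. Smaller noise helps, but the gain disappears quickly with the dimension. For $N=2^{2^d-1}$, the proof of (a) gives $\mathfrak R\ge k\sqrt N/(230d)$ with only about $\log_2\log_2N$ parameters.

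## 4 Digit Perturbations

Among the models with zero past loss, a generic linear perturbation can only select extreme points of their convex hull. The instance in Theorem 2(a) removes these points one layer at a time. To avoid this, we perturb each binary digit separately. Let $m=\lceil\log_2N\rceil$, and for $b\in\{0,1\}^{d\times m}$ write $x(b)_i=\sum_{s=1}^m2^{-s}b_{is}$.

---

**Algorithm 1** Model-Based Policy Gradient with Digit Perturbations

Input $\delta\in(0,1/2]$ and $\pi_1$. Set $w_s=\frac{5d}{2\delta}2^{-s/2}$ and $S_1=0$.

**for** $j=1,\dots,N$ **do**
&emsp;**for** each update $t$ in block $j$ **do**
&emsp;&emsp;Draw independent $\xi_{is}$ with density $\frac12e^{-|z|}$
&emsp;&emsp;Find $b$ minimizing $S_j(x(b))-\sum_{i,s}w_s\xi_{is}b_{is}$, and set $x_t=x(b)$
&emsp;&emsp;Obtain $\pi_{t+1}$ from a gradient step in $\hat f_{x_t}$
&emsp;**end for**
&emsp;Observe $\ell_j$ and set $S_{j+1}=S_j+\ell_j$
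**end for**

---

The oracle here differs from the one in (2), since it minimizes over a grid and its perturbation is nonlinear in $x$. The analysis combines the multiplicative stability of two-sided exponential noise [9] with weights that decay across scales, as in chaining [4].

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathbb E[\mathfrak R]\le k\big(2\delta\Delta+14d^2/\delta\big).$$

*Conversely, if $N\ge d$, every learner that sees the instance only through revealed losses has $\mathbb E[\mathfrak R]\ge kd^2/128$ on some instance satisfying Assumption 1 with $\Delta=0$.*

*Proof.* See Section 6.4. □

Taking $\delta=\min\{1/2,d/\sqrt\Delta\}$ gives $O(k(d\sqrt\Delta+d^2))$. In the realizable case the bound is $28kd^2$, however long the policy improvement path is.

## 5 Frozen Models on the Policy Improvement Path

Algorithm 1 of [14] keeps one model for a whole block. Later policies in the block then depend on that model, and Assumption 2 can fail.

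**Proposition 1.** *Let $k\ge2$ and $\eta>0$. Suppose $x_t$ is constant in each block, and a directly parameterized policy follows projected ascent along exact model gradients with step size $\eta$. There is a class of three-state models such that every learner, even one that knows the class, has*

$$\mathbb E[\mathfrak R]\ge kN^{1-1/d}/64$$

*for some environment in the class. The losses satisfy Assumption 1 with $\Delta=0$. Conversely, under that assumption, selecting any minimizer of $S_j$ for block $j$ gives $\mathfrak R\le4dkN^{1-1/d}$.*

*Proof.* See Section 6.5. □

Thus, for $d\ge3$ and fixed $k\ge2$, the $O(\sqrt T)$ bound of [14, Proposition 5] itself needs a condition such as Assumption 2. The proof of Proposition 1 is a packing argument of the kind used for the eluder dimension [10].

## 6 Proofs

Unmarked norms, distances and balls refer to $\|\cdot\|_\infty$. A *$\tau$-minimizer* is a point whose value is within $\tau$ of the minimum.

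We use the standard be-the-leader inequality [9]. If $y_j$ minimizes $g+S_j$ for $1\le j\le N+1$, then induction on $N$ gives, for every $y$,

$$\sum_{j=1}^N\ell_j(y_{j+1})\le S_{N+1}(y)+g(y)-g(y_1).\tag{3}$$

### 6.1 Proof of Lemma 1

*Proof.* Take an initial state $s_0$ and absorbing states $s_+,s_-$. The reward is $2D(1-\gamma)/\gamma$ at $s_+$ and zero elsewhere. Action $a$ at $s_0$ leads to $s_+$ with probability $p(a)$, and otherwise to $s_-$. Model $x$ replaces $p$ by $p_x$. For every $H\ge1$, the model return and the loss of $\pi$ are

$$\hat J_x(\pi)=2D\langle\pi,p_x\rangle,\qquad\mathcal L(x)=2D\,|\langle\pi,p_x-p\rangle|.\tag{4}$$

Let the actions be $(t,b)\in[T]\times\{0,1\}$, with $p(t,b)=b/2$ and $p_x(t,b)=b/2+g_t(x)/(2D)$. Put $c=(\eta D(T+2))^{-1/2}$ and $\theta_t=t\eta Dc$. Choose a smooth partition of unity $\zeta_1,\dots,\zeta_T$ on $(0,1/c)$ with $\zeta_t=1$ near $\theta_t$.

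The policy $\pi_\theta$ selects $t$ with probability $\zeta_t(\theta)$ and, independently, $b=1$ with probability $c\theta$. Then

$$J(\pi_\theta)=Dc\theta,\qquad\hat J_x(\pi_\theta)=Dc\theta+\sum_t\zeta_t(\theta)g_t(x).$$

Both derivatives equal $Dc$ at each $\theta_t$. Ascent from $\theta_1$ therefore visits $\theta_1,\theta_2,\dots$, and (4) gives $\mathcal L_t=g_t$. □

### 6.2 Proof of Theorem 1

The proof counts how often a random tilt of an increasing sequence of convex functions selects a penalized point.

Fix $B>0$, and let $r>0$ and $0<\epsilon\le B$. An *$(r,\epsilon)$-system in dimension $m\geq0$* consists of continuous convex functions $0\le F_1\le\dots\le F_N\le B$ on $[0,1]^m$ and closed, possibly empty, subsets $G_1,\dots,G_N$ such that

$$i<j,\quad x\in G_j,\quad\operatorname{dist}(x,G_i)\le r\quad\Longrightarrow\quad F_j(x)\ge F_i(x)+\epsilon.\tag{5}$$

Let $\xi$ be uniform on a translate of $[0,1]^m$, and put $\Psi_j=F_j-\langle\xi,\cdot\rangle$. Define two events, both closed in $\xi$ by compactness:

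- $A_j(\tau)$: the set $G_j$ contains a $\tau$-minimizer of $\Psi_j$.
- $A^\flat_j(h)$: the function $\Psi_j$ has $h$-minimizers $x\in G_j$ and $w$ with $\|w-x\|\ge r/2$.

Let $\mathcal N_m(r,\epsilon;\tau)$ be the supremum of $\sum_j\mathbb P(A_j(\tau))$ over all systems and translates. It is nondecreasing in $\tau$.

**Lemma 2.** *For $m\ge1$ and $0<h\le\epsilon/4$, every $(r,\epsilon)$-system satisfies*

$$\sum_j\mathbb P(A_j^\flat(h))\le\frac{128mh}{r^2}\,\mathcal N_{m-1}(r/4,\epsilon/4;h).$$

*Proof.* Let $G_j'$ consist of the points $p$ with $\operatorname{dist}(p,G_j)\le r/4$ such that

$$F_j(p)\ge F_i(p)+\epsilon/4\quad\text{for all }i<j\text{ with }\operatorname{dist}(p,G_i)<3r/4.$$

These sets are closed. A point within $r/4$ of $G_i'$ is within $r/2$ of $G_i$, so $(F_j,G_j')_j$ is an $(r/4,\epsilon/4)$-system. Its restriction to a slice $\{y:y_\nu=z\}$ is such a system in dimension $m-1$. Write $A_j^{\nu,z}$ for the event $A_j(h)$ of this restriction. It depends only on the coordinates $\xi_{-\nu}$ other than $\xi_\nu$.

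Suppose $A_j^\flat(h)$ holds. By convexity we may take $\|w-x\|=r/2$, and the whole segment $[x,w]$ consists of $h$-minimizers. Let $p=(1-\omega)x+\omega w$ with $\omega\in[1/4,1/2]$, so $\|p-x\|\le r/4$.

If $i<j$ and $\operatorname{dist}(p,G_i)<3r/4$, then (5) applies to $x$. Hence

$$\Psi_i(p)\le(1-\omega)(\Psi_j(x)-\epsilon)+\omega\Psi_j(w)\le\min\Psi_j+h-\epsilon/2\le\Psi_j(p)-\epsilon/4.$$

Thus $p\in G_j'$. Choose $\nu$ with $|w_\nu-x_\nu|=r/2$. As $\omega$ varies, $z=p_\nu$ covers an interval of length $r/8$ on which $A_j^{\nu,z}$ holds.

Consider the convex function

$$\psi_{j,\nu}(z)=\min_{y:\,y_\nu=z}\big(F_j(y)-\langle\xi_{-\nu},y_{-\nu}\rangle\big),$$

which does not depend on $\xi_\nu$. Between $x_\nu$ and $w_\nu$, the function $\psi_{j,\nu}(z)-\xi_\nu z$ takes values in $[\min\Psi_j,\min\Psi_j+h]$. Each of our values of $z$ is at least $r/8$ from both endpoints, so the right derivative satisfies $|\psi'_{j,\nu}(z)-\xi_\nu|\le8h/r$. Therefore

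$$\mathbf 1\{A_j^\flat(h)\}\le\frac8r\sum_{\nu=1}^m\int_0^1\mathbf 1\{A_j^{\nu,z}\}\,\mathbf 1\{|\psi'_{j,\nu}(z)-\xi_\nu|\le8h/r\}\,dz.$$

Given $\xi_{-\nu}$, the last indicator has expectation at most $16h/r$. Taking expectations and summing over $j$ proves the lemma. □

**Lemma 3.** *Let $\chi_m=\chi_m(r,\epsilon)=\min\{\epsilon,\ r^2(\epsilon/r^2)^{2^{-m}}\}$. Then*

$$\mathcal N_m(r,\epsilon;32^{-m}\chi_m)\le C_mB/\chi_m.$$

*Proof.* For $m=0$ the domain is a point and $\chi_0=\epsilon$. By (5), at most $1+B/\epsilon\le2B/\epsilon$ of the sets $G_j$ are nonempty.

For $m\ge1$, put $h=2\cdot32^{-m}\chi_m\le\epsilon/4$. Fix $\xi$, and consider the indices $j$ for which $A_j(h/2)$ holds but $A^\flat_j(h)$ fails. Let $i<j$ be two of them, with $(h/2)$-minimizers $y_i\in G_i$ and $y_j\in G_j$.

If $\|y_i-y_j\|\le r$, then (5) gives $\Psi_j(y_j)\ge\min\Psi_i+\epsilon$. Otherwise $y_j$ is not an $h$-minimizer of $\Psi_i$, so $\Psi_j(y_j)\ge\Psi_i(y_j)>\min\Psi_i+h$. In both cases,

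$$\min\Psi_j\ge\min\Psi_i+h/2.$$

All these minima lie in an interval of length $B$, so there are at most $1+2B/h\le3B/h$ such indices. Lemma 2 now gives

$$\mathcal N_m(r,\epsilon;h/2)\le\frac{3B}h+\frac{128mh}{r^2}\,\mathcal N_{m-1}(r/4,\epsilon/4;h).\tag{6}$$

The definition of $\chi_m$ implies

$$\chi_m\le\chi_{m-1},\qquad\chi_m^2\le r^2\chi_{m-1},\qquad\chi_{m-1}(r/4,\epsilon/4)\ge\chi_{m-1}/16.$$

In particular $h\le32^{1-m}\chi_{m-1}(r/4,\epsilon/4)$, so the induction hypothesis applies in (6). The last term of (6) is at most $128mC_{m-1}B\chi_m/(r^2\chi_{m-1})\le128mC_{m-1}B/\chi_m$. □

*Proof of Theorem 1.* By (1), fix the losses, and let $x_j$ now denote the minimizer of $S_j/\mu-\langle\xi,\cdot\rangle$ for a single exponential vector $\xi$. It is almost surely unique, because the minimum is concave in $\xi$ and hence differentiable almost everywhere.

For $u>0$, define

$$E_j(u)=\{2u\le\ell_j(x_j)<4u,\ \ \ell_j(x_{j+1})\le u\}.$$

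This event implies $\|x_j-x_{j+1}\|\ge u/d$, so it is empty for $u>d$. Considering the dyadic interval that contains $\ell_j(x_j)$ gives

$$\ell_j(x_j)\le4\ell_j(x_{j+1})+\sum_{u\in2^{\mathbb Z}}4u\,\mathbf 1\{E_j(u)\}.\tag{7}$$

Put $\beta_d=2-2^{1-d}$. We claim that, for $0<u\le d$,

$$\sum_j\mathbb P(E_j(u))\le C_d\,u^{-\beta_d}(1+\mu/u)^{2^{-d}}.\tag{8}$$

*Reduction to a system.* First let $\xi$ be uniform on $v+[0,1]^d$ with $v\in\mathbb Z_{\ge0}^d$, and put $B=\|v\|_1+d+1$. Let $F_j$ be the supremum of the affine minorants of $S_j/\mu$ whose gradients have $\ell_1$-norm at most $B-1$.

These functions are convex, $(B-1)$-Lipschitz, nonnegative and nondecreasing in $j$. At the best model they are at most $\Delta/\mu\le1$, so $F_j\le B$ everywhere. The function $y\mapsto S_j(x_j)/\mu+\langle\xi,y-x_j\rangle$ is one of the minorants. Hence $F_j(x_j)=S_j(x_j)/\mu$, and $x_j$ minimizes $\Psi_j$. Set

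$$G_j=\{x:\ell_j(x)\ge2u,\ F_j(x)=S_j(x)/\mu\},\qquad r=u/d,\qquad\epsilon=\min\{1,u/\mu\}.$$

If $i<j$ and $x\in G_j$ is within $r$ of $G_i$, then $\ell_i(x)\ge u$. It follows that $F_j(x)\ge(S_i(x)+u)/\mu\ge F_i(x)+\epsilon$. So we have an $(r,\epsilon)$-system, and $E_j(u)\subseteq A_j(0)$.

Let $\omega=32^{1-d}/16$ and $K=d^2/\omega^2$.

*Case $u\mu<K$.* Here $1/\epsilon\le K/u^2$, so $1/\chi_d\le C_du^{-\beta_d}\epsilon^{-2^{-d}}$. Lemma 3 gives (8) with an extra factor $B$.

*Case $u\mu\ge K$.* Here $\epsilon=u/\mu\le\omega^2r^2$. On $E_j(u)$, the optimality of $x_{j+1}$ gives

$$\Psi_j(x_{j+1})\le S_{j+1}(x_{j+1})/\mu-\langle\xi,x_{j+1}\rangle\le S_{j+1}(x_j)/\mu-\langle\xi,x_j\rangle\le\min\Psi_j+4\epsilon.$$

Thus $(1-\omega)x_j+\omega x_{j+1}$ is a $4\omega\epsilon$-minimizer at distance at least $\omega r$ from $x_j$. Regard our system as an $(r',\epsilon)$-system with $r'=2\omega r\le r$. Then $E_j(u)\subseteq A_j^\flat(h)$ for $h=4\omega\epsilon=32^{1-d}\epsilon/4$. Since $\chi_{d-1}(r'/4,\epsilon/4)=\epsilon/4$, Lemmas 2 and 3 give

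$$\sum_j\mathbb P(E_j(u))\le\frac{128dh}{r'^2}\cdot\frac{4C_{d-1}B}{\epsilon}\le\frac{C_dB}{u^2}.$$

As $u^{-2}\le\mu/u$, we again obtain (8) with an extra factor $B$.

The exponential density is at most $e^{-\|v\|_1}$ on $v+[0,1]^d$, and $\sum_ve^{-\|v\|_1}(\|v\|_1+d+1)\le C_d$. This proves (8).

*Summation.* Since $\beta_d+2^{-d}=\beta_{d+1}$, we have

$$\sum_j\mathbb P(E_j(u))\le\min\{N,C_du^{-\beta_d}\}+\min\{N,C_d\mu^{2^{-d}}u^{-\beta_{d+1}}\}.$$

For $\beta\ge3/2$, splitting at $u=(a/N)^{1/\beta}$ shows that

$$\sum_{u\in2^{\mathbb Z}}u\min\{N,au^{-\beta}\}=O\big(N^{1-1/\beta}a^{1/\beta}\big).$$

Also $1-1/\beta_d=\alpha_d$ and $2^{-d}/\beta_{d+1}=\kappa$. Combining these facts with (7) and (3) yields

$$\mathbb E\sum_j\ell_j(x_j)\le4(\Delta+d\mu)+C_dR_d(N,\mu).$$

Finally, $\Delta\le\mu\le R_d(N,\mu)$ because $\mu\le\sqrt N$, and the regret is at most the total loss. □

### 6.3 Proof of Theorem 2

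Translate the parameter cube to $[-1/2,1/2]^d$. All losses in block $j$ will equal $\ell_j$. By Lemma 1, it suffices to construct these functions.

Let $Z$ be a finite set with pairwise distances at least $2\rho$, whose $\rho$-balls lie in the cube. Call a function *conical* if it has the form $a_z+b_z\|x-z\|$ on the open $\rho$-ball around each $z\in Z$. Conical functions form a linear space. For $Y\subseteq Z$, this space contains the $1$-Lipschitz function

$$\phi_Y(x)=\min\{\rho,\operatorname{dist}(x,Y)\}.$$

**Lemma 4.** *Let $f$ be conical. If no point of $Y$ minimizes $f-\langle\sigma,\cdot\rangle$ over the cube, then every minimizer $x$ has $\phi_Y(x)=\rho$.*

*Proof.* Otherwise $0<\|x-z\|<\rho$ for some $z\in Y$. Inside this ball, the objective is affine along the ray from $z$ through $x$. It has an interior minimum at $x$, so it is constant there, and $z$ is also a minimizer. □

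The next lemma lists the cosets of a lattice in an order that every bounded tilt respects. For integers $m,q\ge1$ and a real $n\ge q^{2^{m-1}}$, put

$$q_i=q^{2^{i-1}},\qquad p_i=q_i/q,\qquad P=q^{2^m-1}.$$

For $j\ge0$, define

$$\Gamma_j=[-3,3]^m\cap\prod_{i=1}^m\frac{q_i\mathbb Z+\lfloor j/p_i\rfloor}{n},\qquad h_j=\frac1{n^2}\sum_{i=1}^mq_i\lfloor j/p_i\rfloor.$$

**Lemma 5.** *The sets $\Gamma_j$ have period $P$, and $\Gamma_0,\dots,\Gamma_{P-1}$ partition $[-3,3]^m\cap n^{-1}\mathbb Z^m$. Moreover,*

$$0\le h_j\le mqj/n^2,\qquad h_{j+P}=h_j+mqP/n^2.$$

*For every $u\in[-2,2]^m$, the quantity $\min_{y\in\Gamma_j}\big(\frac12\|y\|_2^2+h_j-\langle u,y\rangle\big)$ is strictly increasing in $j$.*

*Proof.* We have $p_1=1$ and $p_{i+1}=p_iq_i$. Hence the residues $\lfloor j/p_i\rfloor\bmod q_i$ are the mixed-radix digits of $j\bmod P$, which proves the first claim. The claims on $h_j$ follow from $q_i/p_i=q$ and $p_i\mid P$.

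Let $\delta_{ij}\le q_i/(2n)\le1/2$ be the distance from $u_i$ to the $i$-th arithmetic progression defining $\Gamma_j$. The nearest point lies in $[-3,3]$, so the minimum equals

$$h_j-\tfrac12\|u\|_2^2+\tfrac12\sum_i\delta_{ij}^2.$$

When $\lfloor j/p_i\rfloor$ increases, the progression moves by $1/n$. Then $\frac12\delta_{ij}^2$ changes by at most $q_i/(2n^2)$, while $h_j$ gains $q_i/n^2$. For $i=1$ this happens at every step. □

*Proof of (a).* We build strictly nested convex layers with the parameters of [2]. Apply Lemma 5 with

$$m=d-1,\qquad q=\lceil N^{1/(2^d-1)}\rceil,\qquad n=q^{2^{d-1}}=qP.$$

Since $n^2\ge qN$, we have $h_j\le d-1$ for $0\le j\le N$. For these $j$, define the caps

$$U_j=\{(y,\ 36d-\tfrac12\|y\|_2^2-h_j):y\in\Gamma_j\}.$$

Points with different labels $(j,y)$ are at least $1/n$ apart. Indeed, either their $y$ differ, or their indices differ by a multiple of $P$ and their last coordinates differ by at least $qP/n^2=1/n$. Every point has last coordinate in $[30d,36d]$ and lies within $\ell_1$-distance $9d$ of $36d\,e_d$.

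For each $v\in\{\pm e_1,\dots,\pm e_d\}$, fix a signed permutation of the coordinates sending $e_d$ to $v$. Let $Z_j$ be the union of the $2d$ images of $U_j$. Images for different $v$ are more than $1$ apart. We claim that

$$\max_{z\in Z_j}\langle\sigma,z\rangle>\max_{z\in Z_{j+1}}\langle\sigma,z\rangle\qquad\text{for all }\sigma\ne0.\tag{9}$$

Normalize $\|\sigma\|=1$. A cap with $\langle\sigma,v\rangle=1$ has values at least $27d$, and a cap with $\langle\sigma,v\rangle<1/2$ has values below $27d$. So the maximum over $Z_{j+1}$ is attained on a cap with $\langle\sigma,v\rangle\ge1/2$. In that cap's coordinates, $\sigma$ is a positive multiple of $(u,1)$ with $\|u\|\le2$. Lemma 5 gives (9).

Scale all points by $1/(80d)$. Then $Z=\bigcup_jZ_j\subset[-0.45,0.45]^d$ is $2\rho$-separated for $\rho=1/(160dn)$. Put

$$Y_j=Z_j\cup\dots\cup Z_N,\qquad\ell_j=\phi_{Y_j}.$$

All losses vanish on $Z_N$, so $\Delta=0$.

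In block $j$, the function $S_j+M_t/k$ is conical and vanishes on $Y_{j-1}$. By (9), some point of $Z_{j-1}$ has a strictly smaller objective (2) than every point of $Y_j$. Lemma 4 gives loss $\rho$ at every update. Hence

$$\mathfrak R=\frac{kN}{160dn}\ge c_dkN^{\alpha_d}.$$

For $N=2^{2^d-1}$ we have $n=\sqrt{2N}$, which gives the bound quoted in Section 3. □

*Proof of (b).* Let $N'=\lfloor N/8\rfloor$, and let $Q$ be the smallest power of two with $Q\ge4(\sqrt N/\Delta)^{2\kappa}$. Then $\sqrt{N/Q}$ is within a constant factor of the second term of $R_d(N,\Delta)$.

If $Q^{2^d-1}>N'$, this term is $O(N^{\alpha_d})$ and part (a) suffices. Otherwise $\sqrt{N/Q}\ge N^{\alpha_d}$, and it suffices to force regret $c_dk\sqrt{N/Q}$. We use a sequence of clusters. Each cluster handles perturbations up to a certain size and is beaten by the next cluster for larger ones.

*The clusters.* Put $K=3d\,2^{2^d}$ and $\rho=1/(20K\sqrt{N'Q})$. For each $q\in\{1,2,4,\dots,Q\}$, apply Lemma 5 with $m=d$ and $n=\sqrt{N'q}$. This is allowed because the period satisfies $P_q=q^{2^d-1}\le N'$. Define

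$$a_q=2\rho\sqrt{N'q},\qquad\Lambda_q=\frac{\sqrt{N'}}{2d\,q^{1/(2\kappa)}},\qquad\text{so that}\qquad d\Lambda_qa_q=\frac{\rho N'}{P_q}\ge\rho.$$

Our choice of $Q$ gives $\Lambda_Q\le\Delta/(2d)$. Let $\tau_Q=Ka_Q$ and $\tau_{q/2}=\tau_q+Ka_q$. For each $v\in\{\pm e_1,\dots,\pm e_d\}$, form the *$q$-cluster*

$$\{\tau_qv+a_qy:\ y\in[-3,3]^d\cap n^{-1}\mathbb Z^d\}.$$

Let $Z$ be the union of all clusters. The spacing inside a cluster is $2\rho$, and different clusters are at least $(K-6)a_1\ge2\rho$ apart. Since $a_q=a_Q\sqrt{q/Q}$, all the $\rho$-balls lie within distance $5Ka_Q=1/2$ of the origin.

*The losses.* For $0\le j\le N'$, give a point of a $q$-cluster with label $y$ the height

$$w_j=\Lambda_qa_q\big(\tfrac12\|y\|_2^2+h_{j'}\big),\quad\text{where }j'\in[j,j+P_q)\text{ is determined by }y\in\Gamma_{j'}.$$

Since $j'\le2N'$, we have $h_{j'}\le2d$. Therefore

$$0\le w_j\le7d\Lambda_qa_q=7\rho N'/P_q.\tag{10}$$

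Let $D_j\subseteq Z$ be the set of points whose labels lie in their cluster's $\Gamma_j$. By Lemma 5, $w_{j+1}-w_j$ equals $\Lambda_qa_q\,dP_q/N'=\rho$ on $D_j$, and it vanishes elsewhere. With $\bar w=7\rho N'$, define

$$W(x)=\bar w-\max_{z\in Z}\,(\bar w-w_0(z))\big(1-\|x-z\|/\rho\big)_+.$$

This function is nonnegative, conical and $7N'$-Lipschitz, and it equals $w_0$ on $Z$.

Use the loss $W/(7N')$ in the first $7N'$ blocks. In the next $N'$ blocks, called *active* and indexed by $j=0,\dots,N'-1$, use $\phi_{Z\setminus D_j}$. Any remaining losses are zero. Before active block $j$, the cumulative loss is conical and equals $w_j$ on $Z$.

By (10), a point of a $Q$-cluster has final cumulative loss at most $7d\Lambda_Qa_Q\le\Delta$, so Assumption 1 holds. This loss is also at most $\rho N'/2$, because $P_Q\ge64$.

*The leaders.* A predictor proportional to the cumulative loss only rescales $\sigma$. This covers the average loss, and also the last loss when $j=0$. For $j\ge1$, the last loss adds $\rho/k$ on $D_{j-1}$ and zero on the rest of $Z$. Including this term, the heights in a $q$-cluster lie in $[0,8d\Lambda_qa_q]$.

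Let $z\notin D_j$ lie in a $q$-cluster. Then $q\ge2$, since $P_1=1$. We show that $z$ does not minimize (2) in active block $j$.

Suppose $\|\sigma\|\le2\Lambda_q$. Lemma 5 with $u=\sigma/\Lambda_q$ gives a point of $D_j$ in the same cluster where $w_j-\langle\sigma,\cdot\rangle$ is strictly smaller than at $z$. The predictor vanishes at that point because $P_q\ge2$, and it is nonnegative at $z$.

Suppose instead $\|\sigma\|>2\Lambda_q$. The objective at $z$ is at least $-\|\sigma\|(\tau_q+3da_q)$. At the center of the $(q/2)$-cluster with $\langle\sigma,v\rangle=\|\sigma\|$, it is at most $8d\Lambda_{q/2}a_{q/2}-\|\sigma\|\tau_{q/2}$. The latter is strictly smaller, since

$$\|\sigma\|(K-3d)a_q>4d\,2^{2^d}\Lambda_qa_q=8d\Lambda_{q/2}a_{q/2}.$$

By Lemma 4, every active update has loss $\rho$. Hence $\mathfrak R\ge k\rho N'/2\ge c_dk\sqrt{N/Q}$. □

*Proof of (c).* Follow the proof of (b) with $\mu$ in place of $\Delta$. If that proof invokes (a), the instance is already realizable. Otherwise add the origin to $Z$, with height zero and in no $D_j$. The set remains $2\rho$-separated, and all losses now vanish at the origin.

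The argument above still excludes every other point of $Z\setminus D_j$. If $\|\sigma\|\ge\mu$, it is not the origin that minimizes (2) either, since the center of some $Q$-cluster has objective at most $8d\Lambda_Qa_Q-\mu Ka_Q<0$. This happens with probability at least $1/e$ at each update, so $\mathbb E[\mathfrak R]\ge k\rho N'/e$. □

### 6.4 Proof of Theorem 3

*Proof.* By (1), fix the losses and a single array $\xi$. Let $b^j$ be the almost surely unique minimizer for $S_j$, and put $y_j=x(b^j)$. We first show that

$$\mathbb P\big(b^j_{is}\ne b^{j+1}_{is}\big)\le\mathbb E[\ell_j(y_j)]/w_s.\tag{11}$$

Condition on all noise except $\xi_{is}$. For $c\in\{0,1\}$, minimize the block-$j$ objective, without its $(i,s)$ term, subject to $b_{is}=c$. Let $A_c$ be the minimum and $l_c$ the value of $\ell_j$ at the minimizer. Then, almost surely, $b^j_{is}=1$ exactly when $\xi_{is}>\tau:=(A_1-A_0)/w_s$.

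Adding $\ell_j$ increases $A_c$ by an amount in $[0,l_c]$. The digit can therefore change only if $\xi_{is}\in[\tau-l_0/w_s,\ \tau+l_1/w_s]$. The density of $\xi_{is}$ at $z$ equals $\min\{\mathbb P(\xi_{is}<z),\mathbb P(\xi_{is}>z)\}$. So this interval has probability at most

$$\frac{l_0\,\mathbb P(\xi_{is}<\tau)+l_1\,\mathbb P(\xi_{is}>\tau)}{w_s}.$$

The numerator is the conditional expectation of $\ell_j(y_j)$, which proves (11).

Using Lipschitz continuity and $\sum_{s\ge1}2^{-s/2}<5/2$, we obtain

$$\mathbb E[\ell_j(y_j)-\ell_j(y_{j+1})]\le\sum_{i,s}\frac{2^{-s}}{w_s}\,\mathbb E[\ell_j(y_j)]\le\delta\,\mathbb E[\ell_j(y_j)].$$

Let $S^*=\min_xS_{N+1}(x)\le\Delta$. Rounding the best model to the grid adds at most $Nd2^{-m}\le d$ to its loss. Applying (3) on the grid gives

$$(1-\delta)\,\mathbb E\sum_j\ell_j(y_j)\le S^*+d+\sum_{i,s}w_s\,\mathbb E|\xi_{is}|\le S^*+7d^2/\delta.$$

The upper bound follows from $1/(1-\delta)\le1+2\delta\le2$.

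For the lower bound, Hoeffding's inequality shows that a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points of $\{0,1\}^d$. Greedy selection therefore gives a set $Y_0$ of $2^n$ points at pairwise $\ell_1$-distance at least $d/4$, where $n=\max\{1,\lfloor d/8\rfloor\}\ge d/16$.

For $j\le n$, split $Y_{j-1}$ into two halves and let $Y_j$ be a uniformly random one. All losses in block $j$ equal the $\ell_1$-distance to $Y_j$, and later losses are zero. The sequence is realizable. The distances from any point to the two halves sum to at least $d/4$, so each of the first $nk$ updates has expected loss at least $d/8$. Some outcome of the splits thus gives $\mathbb E[\mathfrak R]\ge kd^2/128$. □

### 6.5 Proof of Proposition 1

*Proof.* Use the three states of Section 6.1 with $2D=1$. Let $n=\lfloor4N^{1/d}\rfloor$, $Z=\{0,1/n,\dots,1\}^d$ and $m=\lceil8n/\eta\rceil$. For each $z\in Z$ there is a group of $m$ identical actions $a$ with

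$$p_x(a)=\big(1/n-\|x-z\|\big)_+.$$

Each $p_x$ is positive on at most $2^d$ groups and has maximum at least $1/(2n)$. The environment is $p_{x^*}$, with $x^*$ uniform on $Z$. By (4), Assumption 1 holds with $\Delta=0$.

Start from the uniform policy on one fixed group. A projected step has the form $\pi'=(\pi+\eta p_x-\tau)_+$ for a scalar $\tau$. By symmetry, all action probabilities stay at most $1/m$, so $\eta\max p_x-\tau\le1/m$. Every action in the support of $\pi'$ then satisfies

$$p_x(a)>\max p_x-\frac2{m\eta}\ge\frac1{4n}.\tag{12}$$

Fix the learner's randomness and run it in the environment $p=0$. By (12), this run uses at most $1+2^dN\le|Z|/2$ groups, and the last $k-1$ updates of each block have loss at least $1/(4n)$. If the group $x^*$ is unused, the true run has the same feedback and the same losses. This has probability at least $1/2$, so

$$\mathbb E[\mathfrak R]\ge\frac{(k-1)N}{8n}\ge\frac{kN^{1-1/d}}{64}.$$

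Some fixed $x^*$ attains this bound.

For the upper bound, let $y_j$ minimize $S_j$. Realizability gives $\ell_i(y_j)=0$ for $i<j$, and all losses are at most $d$. For $u\le d$, the points $y_j$ with $\ell_j(y_j)>u$ are therefore more than $u/d$ apart, and there are at most $(2d/u)^d$ of them. Hence

$$\sum_j\ell_j(y_j)\le\int_0^d\min\{N,(2d/u)^d\}\,du\le4dN^{1-1/d}.\qquad\square$$

## References

[1] Naman Agarwal, Alon Gonen, and Elad Hazan. Learning in non-convex games with an optimization oracle. In *Conference on Learning Theory*, 2019.

[2] Gergely Ambrus, Peter Nielsen, and Caledonia Wilson. New estimates for convex layer numbers. *Discrete Mathematics*, 2021. arXiv:2006.03799.

[3] Adam Block and Abhishek Shetty. Small loss bounds for online learning separated function classes: A Gaussian process perspective. *arXiv preprint*, 2025.

[4] Nicolò Cesa-Bianchi and Gábor Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27(6), 1999.

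[5] Moses Charikar, Chirag Pabbaraju, and Ambuj Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. *arXiv preprint arXiv:2606.02948*, 2026.

[6] Ilkyoo Choi, Weonyoung Joo, and Minki Kim. The layer number of α-evenly distributed point sets. *Discrete Mathematics*, 343:112029, 2020.

[7] Amir-massoud Farahmand, Andre Barreto, and Daniel Nikovski. Value-aware loss function for model-based reinforcement learning. In *Artificial Intelligence and Statistics*, 2017.

[8] Christopher Grimm, André Barreto, Gregory Farquhar, David Silver, and Satinder Singh. Proper value equivalence. *arXiv preprint arXiv:2106.10316*, 2021.

[9] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[10] Daniel Russo and Benjamin Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

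[11] Shinsaku Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. *arXiv preprint arXiv:2611.27572*, 2026.

[12] Arun Sai Suggala and Praneeth Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In *Algorithmic Learning Theory*, pages 845–861, 2020.

[13] Guanghui Wang, Zihao Hu, Vidya Muthukumar, and Jacob Abernethy. Adaptive oracle-efficient online learning. In *NeurIPS*, 2022.

[14] Shenao Zhang, Zhaoran Wang, and Tuo Zhao. Learning value equivalent models on policy improvement path. Work in progress.
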